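\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{eg}[thm]{Example}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\V}{\mathbb V}
\newcommand{\LL}{\mathbb L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathbf d}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
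\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf Set Values of Nonzero Sum Games:\\ Discontinuous Hamiltonians and a Sharp\\ Modulus for the Density of True Selectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For nonzero sum stochastic differential games with drift controls and bounded coefficients, Qiao and Zhang characterized the set value through backward SDEs driven by approximate selectors of a set valued Hamiltonian, assumed continuous and nonempty. We prove that their formula holds without continuity, and we give a version that allows empty values as well. We then ask when true selectors suffice. Suppose the Hamiltonian is nonempty and has a uniform concave modulus of continuity $\rho$ in the gradient variable. If $\int_0^1 r\rho(r)^{-2}dr=\infty$, the set value is the closure of the values given by true selectors, which for compact action sets are the values of true Nash equilibria. For every concave modulus with finite integral, we construct a five player game whose Hamiltonian is continuous, has that modulus, and violates this conclusion.
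\end{abstract}

\bigskip
\noindent{\bf Keywords.} Nonzero sum games, set values, set valued Hamiltonians, backward stochastic differential inclusions, relaxation, Osgood condition

\bigskip
\noindent{\it 2020 AMS Mathematics subject classification:} 91A15, 60H10, 34A60

\section{Introduction}

Different Nash equilibria of a nonzero sum game usually give different payoffs. Feinstein-Rudloff-Zhang \cite{FRZ} therefore took as the value of a dynamic game a set, made of all limits of payoffs of approximate equilibria. Qiao-Zhang \cite{QZ} linked this set value to a much simpler object, the set valued Hamiltonian, which is the set value of a static game depending on the time, the state and a gradient variable $z$. They consider games with bounded coefficients in which the players control the drift of a Brownian motion, and so do we throughout.

Their general result \cite[Theorem 3.3]{QZ} assumes that the Hamiltonian is nonempty and continuous in the Hausdorff distance. It identifies the set value with the initial values of backward SDEs driven by approximate selectors of the Hamiltonian. When there are sufficiently many Lipschitz selectors, they show further that true selectors give a dense subset of the set value. They ask whether continuity can be relaxed \cite[Remark 2.10]{QZ}, and under what conditions true selectors suffice \cite[Remark 3.4]{QZ}. The purpose of this paper is to answer the first question, and to answer the second one in terms of the modulus of continuity in $z$.

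Our first result removes continuity. Whenever the Hamiltonian is nonempty, the formula of \cite{QZ} holds as it stands. Moreover, its error may be measured in $\LL^2$, and the selector may be taken exact up to an arbitrarily short final time interval. A variant of the formula holds with no assumption on the Hamiltonian. The coefficients need only be measurable in time and state. It follows that the set value is always convex, and that it is nonempty when the Hamiltonian is. The idea is to project an approximate equilibrium onto the graph of the Hamiltonian, which is always closed in $z$, to run the equation forward, and to absorb the mismatch just before the terminal time.

Our second result concerns true selectors. Suppose that the Hamiltonian is nonempty and has a uniform concave modulus of continuity $\rho$ in $z$, with $\int_0^1 r\rho(r)^{-2}dr=\infty$. Then every approximate selector is close to a true one. For compact action sets, the set value is thus the closure of the set of values of true equilibria. We assume neither convex values nor the existence of a continuous selector. We also prove that this integral condition is sharp: each concave modulus that violates it is the modulus of a five player game, with Lipschitz coefficients and continuous Hamiltonian, whose true equilibria all stay away from some point of the set value. For instance, if $\rho(r)$ behaves like $r(\log\frac1r)^\beta$ near zero, the threshold is $\beta=\frac12$.

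These results also settle two questions of \cite{QZ} about Lipschitz Hamiltonians. The representation of the set value by Lipschitz selectors can fail, but it always holds if they are selected from the convex hull of the Hamiltonian. And state dependent selectors can give a strictly smaller closed set of values than path dependent ones.

We now turn to related work. Hamiltonians are widely used to construct individual equilibria, see e.g. Hamad\`ene-Lepeltier-Peng \cite{HLP}, Hamad\`ene-Mu \cite{HM} and recently Hamad\`ene-Shi-Wu \cite{HSW}. Buckdahn-Cardaliaguet-Rainer \cite{BCR} proved existence of approximate equilibrium payoffs, and characterized them, for two players who observe each other's controls. In the present model we know of no characterization of the whole set value through the set valued Hamiltonian beyond \cite{QZ}.

Our second result has a classical analogue for ordinary differential inclusions, namely the Filippov-Wa\.zewski relaxation theorem, see Filippov \cite{Fil} and Aubin-Cellina \cite{AC}. That theorem extends to Osgood and Kamke conditions, see Pianigiani \cite{Pian} and Papageorgiou \cite{Pap}, and Pli\'s \cite{Plis} showed that continuity alone is not enough. For existence results on backward stochastic inclusions we refer to Essaky-Hassani-Rhazlane \cite{EHR}. Our counterexample takes from Pli\'s the idea of letting a non-Lipschitz term amplify an unavoidable chattering error. It also uses a rotating process, a source of nonuniqueness for BSDE systems that appears in Jackson-\v Zitkovi\'c \cite[Example 2.3]{JZ}. The additional difficulty here is that the Hamiltonian sees only $Z$, and that all path dependent equilibria have to be controlled.

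The game is set up in \S\ref{sec-setting}. We treat arbitrary Hamiltonians in \S\ref{sec-general} and true selectors in \S\ref{sec-osgood}. Three auxiliary proofs are collected in Appendix \ref{sec-app}.

\section{The game and its set valued Hamiltonian}\label{sec-setting}

We use the model of \cite{QZ}. The state $X=B$ is a $d$-dimensional Brownian motion on $[0,T]$ under $\PP$, with augmented filtration $(\cF_t)$, and $\E_t:=\E[\,\cdot\,|\cF_t]$. For $i=1,\dots,N$, a control $\alpha^i$ of player $i$ is a progressively measurable process with values in a nonempty Borel subset $A_i$ of a Euclidean space. Put $A:=A_1\times\dots\times A_N$. The data are
\[
(b,f):[0,T]\times\R^d\times A\to\R^d\times\R^N,\qquad g:\R^d\to\R^N .
\]
Our standing assumption is weaker than that of \cite{QZ}, where the data are uniformly continuous in all variables.

\begin{assum}\label{A}
The functions $b,f,g$ are bounded and Borel measurable. For each $(t,x)$, the functions $b(t,x,\cdot)$ and $f(t,x,\cdot)$ are uniformly continuous.
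\end{assum}

Given $\alpha=(\alpha^1,\dots,\alpha^N)$, let $M^\alpha$ be the stochastic exponential of $\int b(t,X_t,\alpha_t)\cdot dB_t$. Both $M^\alpha_T$ and $1/M^\alpha_T$ have moments of all orders, bounded uniformly in $\alpha$. The payoff vector is
\[
J(\alpha):=\E\Big[M_T^\alpha\Big(g(X_T)+\int_0^Tf(t,X_t,\alpha_t)dt\Big)\Big].
\]
For $\e\ge0$ we write $\alpha\in\cE_\e$ if $J_i(\alpha^{-i},\tilde\alpha^i)\le J_i(\alpha)+\e$ for every $i$ and every control $\tilde\alpha^i$. The raw set value and the set value are
\[
\V_0:=\{J(\alpha):\alpha\in\cE_0\},\qquad
\V:=\Big\{\lim_{n\to\infty}J(\alpha^n):\ \alpha^n\in\cE_{\e_n},\ \e_n\to0\Big\}.
\]
The set $\V$ is compact and contains $\V_0$.

For $\theta=(t,x,z)$ with $z=(z^1,\dots,z^N)\in\R^{dN}$, and for $a\in A$, $y\in\R^N$, define
\begin{align*}
h_i(\theta,a)&:=f_i(t,x,a)+b(t,x,a)\cdot z^i,\\
\ell_i(\theta,a)&:=\sup_{\tilde a_i\in A_i}h_i\big(\theta,(a^{-i},\tilde a_i)\big)-h_i(\theta,a),\\
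\gamma(\theta,y)&:=\inf_{a\in A}\Big\{|y-h(\theta,a)|+\max_i\ell_i(\theta,a)\Big\}.
\end{align*}
The set valued Hamiltonian of \cite{QZ} consists of the limits of payoffs of approximate equilibria of the static game $h(\theta,\cdot)$. In our notation it is
\[
\HH(\theta)=\{y\in\R^N:\gamma(\theta,y)=0\}.
\]
Although $\HH$ may be discontinuous, $\gamma$ is always Lipschitz in $(z,y)$. Indeed, if $K\ge1$ is a bound for $|b|$ and $|f|$, the definitions give
\begin{equation}\label{gamma}
\begin{gathered}
|\gamma(t,x,z,y)-\gamma(t,x,z',y')|\le3K|z-z'|+|y-y'|,\\
\gamma(\theta,y)\le3K(1+|y|+|z|),\qquad |y|\le K(1+|z|)\ \text{ for }y\in\HH(\theta).
\end{gathered}
\end{equation}

By Assumption \ref{A}, $h$ and $\ell_i$ are continuous in $a$, and the supremum and infimum above may be taken over countable dense sets. Hence $\gamma$ is Borel measurable, and its zero sets, in $y$ or in $(z,y)$, are measurable closed valued maps of the remaining variables. Their selectors, nearest points, and Carath\'eodory decompositions of points of their convex hulls can therefore be chosen Borel measurable, see \cite[Chapter 14]{RW}. We always make such choices.

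We write $\HH_t(z):=\HH(t,X_t,z)$, and similarly $h_t(z,a)$ and $\gamma_t(z,y)$. The symbol $\dd$ denotes both the distance from a point to a set, with $\dd(y,\emptyset)=\infty$, and the Hausdorff distance. We call $\HH$ {\it nonempty} if all its values are. Let $\mu:=dt\times d\PP$, let $\|\cdot\|_p$ be the norm of $L^p(\mu)$, and let $\LL^2$ be the space of progressively measurable processes in $L^2(\mu)$. Relations between such processes hold $\mu$-a.e.

For $\R^N$-valued $\eta\in\LL^2$, define $(Y^\eta,Z^\eta)$ by
\[
Y^\eta_t=g(X_T)+\int_t^T\eta_s\,ds-\int_t^TZ^\eta_s\,dB_s ,
\]
and put
\[
\gamma^\eta_t:=\gamma_t(Z^\eta_t,\eta_t),\qquad \Lambda^\eta:=1+|\eta|+|Z^\eta|,\qquad
\Xi_0:=\{\eta\in\LL^2:\eta\in\HH(Z^\eta)\}.
\]
We call the elements of $\Xi_0$ {\it true selectors}. It\^o's isometry gives
\begin{equation}\label{iso}
|Y_0^\eta-Y_0^{\eta'}|^2+\|Z^\eta-Z^{\eta'}\|_2^2=\E\Big|\int_0^T(\eta_t-\eta'_t)dt\Big|^2 .
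\end{equation}
Moreover, for a constant $C$ depending only on the data,
\begin{equation}\label{apriori}
|\eta|\le2K(1+|Z^\eta|)\quad\text{implies}\quad \E\Big[\Big(\int_0^T|Z_t^\eta|^2dt\Big)^2\Big]\le C .
\end{equation}
To see this, write $\eta=\beta(1+|Z^\eta|)$ with $|\beta|\le2K$, and apply the standard $L^4$ estimate \cite{Zhang} to the Lipschitz driver $\beta_t(1+|z|)$.

The next proposition translates the game into the language of $\gamma$. Its proof, given in the Appendix, is the change of measure argument of \cite{QZ}. Part (iii) corresponds to \cite[Propositions 2.6 and 2.7]{QZ}.

\begin{prop}\label{gauge}
Let Assumption \ref{A} hold and $1<p\le2$.

\noindent{\rm(i)} If $\eta\in\LL^2$ and $\|\gamma^\eta\|_p<\e$, there is $\alpha\in\cE_{C_p\e}$ with $|J(\alpha)-Y^\eta_0|\le C_p\e$.

\noindent{\rm(ii)} If $\e\ge 0$ and $\alpha\in\cE_\e$, there is $\eta\in\LL^2$ such that
\[
Y_0^\eta=J(\alpha),\qquad |\eta|\le K(1+|Z^\eta|),\qquad
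\E\Big[\Big(\int_0^T\gamma^\eta_tdt\Big)^{1/2}\Big]\le C\sqrt\e .
\]
{\rm(iii)} If $A$ is compact, then $\V_0=\{Y_0^\eta:\eta\in\Xi_0\}$.
\end{prop}

\begin{rem}
Continuity of $\HH$ fails in very simple games. Take $N=2$, $d=1$, $A_1=[-1,1]$, $b=a_1$ and $f=0$. Then $\HH(\theta)=\{(|z^1|,z^2\sgn z^1)\}$ for $z^1\ne0$, which jumps across $z^1=0$ whenever $z^2\neq0$.
\end{rem}

\section{The case with general $\HH$}\label{sec-general}

We begin with two approximation results. The first is a form of the classical chattering lemma of relaxed control, see \cite{BahS} for its use with BSDEs. It is proved in the Appendix.

\begin{lem}\label{chatter}
Let $\psi_t(u)\in\R^N$ be jointly measurable, progressive in $(t,\omega)$ and $1$-periodic in $u\in\R$, with $\int_0^1\|\psi(u)\|_2^2du<\infty$. Put $\bar\psi:=\int_0^1\psi(u)du$. For each $\delta>0$ there are $n\ge1$ and $u\in[0,1]$ such that $\eta_t:=\psi_t(nt+u)$ belongs to $\LL^2$ and
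\[
|Y_0^\eta-Y_0^{\bar\psi}|+\|Z^\eta-Z^{\bar\psi}\|_2\le\delta .
\]
\end{lem}

The second says that the BSDE driven by an arbitrary measurable selector can be solved approximately. It is in the spirit of Cellina's approximation in graph \cite{AC}, and we prove it in \S\ref{sec-solve}.

\begin{prop}\label{solve}
Let Assumption \ref{A} hold, and let $H$ be a progressively measurable random field with $H_t(z)\in\HH_t(z)$ for all $z$. For each $\delta>0$ there is $\zeta\in\LL^2$ such that $\eta:=H(\zeta)$ satisfies $\|Z^\eta-\zeta\|_2\le\delta$.
\end{prop}

Here is our first main theorem.

\begin{thm}\label{main1}
Let Assumption \ref{A} hold, $1<p<2$ and $y\in\R^N$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $y\in\V$.
\item[\rm(b)] For each $\e>0$ there is $\eta\in\LL^2$ with $Y_0^\eta=y$ and $\|\Lambda^\eta\one_{\{\eta\notin\HH(Z^\eta)\}}\|_p\le\e$.
\item[\rm(c)] For each $\e>0$ there is $\eta\in\LL^2$ with $|Y_0^\eta-y|\le\e$ and $\|\Lambda^\eta\wedge\dd(\eta,\co\HH(Z^\eta))\|_p\le\e$.
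\end{itemize}
If $\HH$ is nonempty, they are also equivalent to each of the following.
\begin{itemize}
\item[\rm(d)] For each $\e\in(0,T)$ there is $\eta\in\LL^2$ with $Y_0^\eta=y$, $\|\dd(\eta,\HH(Z^\eta))\|_2\le\e$, and $\eta\in\HH(Z^\eta)$ on $[0,T-\e]$.
\item[\rm(e)] For each $\e>0$ there are $\eta,Z\in\LL^2$ with $\eta\in\HH(Z)$ on $[0,T]$ and
\[
\E\Big|y-\int_0^T\eta_tdt+\int_0^TZ_tdB_t-g(X_T)\Big|^2\le\e .
\]
\end{itemize}
In particular, if $\HH$ is nonempty, then for every $q\in(1,2]$,
\begin{equation}\label{formula}
\V=\bigcap_{\e>0}\Big\{Y_0^\eta:\ \eta\in\LL^2,\ \E\int_0^T\dd^q\big(\eta_t,\HH_t(Z_t^\eta)\big)dt\le\e\Big\}.
\end{equation}
\end{thm}

\begin{rem}
(i) Formula \eqref{formula} is proved in \cite{QZ} for uniformly continuous data, continuous $\HH$ and $1<q<2$. That proof uses the locally uniform convergence of the static $\e$-equilibrium values to $\HH$, which by \cite[Proposition 3.1]{QZ} is equivalent to the continuity of $\HH$. We avoid it by allowing $Z$ to move together with $\eta$.

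\smallskip\noindent
(ii) By (c), $\V$ is determined by $g$ and the convex hull of $\HH$. By (e), when $\HH$ is nonempty, $\V$ is the zero set of the value function of a control problem. This is related to the duality in \cite{FRZ}, but here the Hamiltonian enters as an exact constraint.
\end{rem}

\begin{proof}[\bf Proof of Theorem \ref{main1}]
Each of (b) and (d) obviously implies (c). Formula \eqref{formula} follows from (a)$\Rightarrow$(d) and from (c)$\Rightarrow$(a) with $p\le q$. If (e) holds, It\^o's isometry gives $|y-Y_0^\eta|^2+\|Z-Z^\eta\|_2^2\le\e$. Since $\gamma^\eta\le3K|Z-Z^\eta|$ by \eqref{gamma}, Proposition \ref{gauge}(i) yields (a). We prove the remaining implications in four steps.

\medskip
{\bf Step 1.} We show that (c) implies (a). Take $\eta$ as in (c), and let
\[
e:=\Lambda^\eta\wedge\dd(\eta,\co\HH(Z^\eta)),\qquad S:=\{\dd(\eta,\co\HH(Z^\eta))\le\Lambda^\eta\}.
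\]
On $S$ write $\eta=\nu+\sum_{j=0}^N\lambda^j\xi^j$, where $|\nu|=e$, $\xi^j\in\HH(Z^\eta)$, and the $\lambda^j$ are convex weights. Split $[0,1)$ into consecutive intervals of lengths $\lambda^0,\dots,\lambda^N$ and put $\psi(u):=\nu+\xi^j$ on the $j$-th one. Off $S$ put $\psi(u):=\eta$. Extend $\psi$ periodically in $u$.

Then $\bar\psi=\eta$, and $\gamma(Z^\eta,\psi(u))\le3Ke$ for all $u$ by \eqref{gamma}. Lemma \ref{chatter} with $\delta=\e$ gives $\eta'$ such that $|Y_0^{\eta'}-y|\le2\e$ and
\[
\|\gamma^{\eta'}\|_p\le3K\|e\|_p+3K\|Z^{\eta'}-Z^\eta\|_p\le C\e .
\]
As $\e$ is arbitrary, $y\in\V$ by Proposition \ref{gauge}(i).

\medskip
{\bf Step 2.} From now on let $y\in\V$. By Proposition \ref{gauge}(ii) there are $\eta^n\in\LL^2$ such that, with $Z^n:=Z^{\eta^n}$,
\[
y_n:=Y_0^{\eta^n}\to y,\qquad |\eta^n|\le K(1+|Z^n|),\qquad \gamma^{\eta^n}\to0\ \text{ in $\mu$-measure}.
\]
The bound \eqref{apriori} holds for all $n$. Consider the closed graph $\Gamma_t:=\{(z,w):\gamma_t(z,w)=0\}$ and the distance
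\[
D^n_t:=\dd\big((Z^n_t,\eta^n_t),\Gamma_t\big)\in[0,\infty].
\]
We claim that $D^n\to0$ in $\mu$-measure. For $R,\kappa>0$ let
\[
m_t:=\inf\big\{\gamma_t(z,w):|(z,w)|<R,\ \dd((z,w),\Gamma_t)>\kappa\big\},\qquad\inf\emptyset:=\infty .
\]
The infimum may be restricted to rational points, so $m$ is measurable. It is strictly positive, because $\gamma_t$ is continuous and has no zero on the compact closure of the set in question. Hence $\mu(\gamma^{\eta^n}\ge m)\to0$. By \eqref{apriori} and Chebyshev's inequality,
\[
\mu(D^n>\kappa)\le CR^{-2}+\mu(\gamma^{\eta^n}\ge m).
\]
Letting $n\to\infty$ and then $R\to\infty$ proves the claim.

\medskip
{\bf Step 3.} On $\{D^n\le1\}$ let $(\hat Z^n,\hat\eta^n)$ be a point of $\Gamma$ nearest to $(Z^n,\eta^n)$. On $\{D^n>1\}$ put $\hat Z^n:=Z^n$. There, choose $\hat\eta^n\in\HH(Z^n)$ if this set is nonempty, and put $\hat\eta^n:=\eta^n$ otherwise. Then
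\[
|\hat Z^n-Z^n|\le D^n\wedge1,\qquad
|\hat\eta^n-\eta^n|\le D^n\wedge1+2K(1+|Z^n|)\one_{\{D^n>1\}} .
\]
By Step 2, $\|D^n\wedge1\|_2\to0$. Two applications of the Cauchy-Schwarz inequality and \eqref{apriori} give
\[
\E\Big[\Big(\int_0^T(1+|Z^n_t|)\one_{\{D^n_t>1\}}dt\Big)^2\Big]\le C\mu(D^n>1)^{1/2}\to0 .
\]
Therefore, for each $t\in[0,T]$,
\begin{equation}\label{xi}
\xi^n_t:=y-y_n-\int_0^t(\hat\eta^n_s-\eta^n_s)ds+\int_0^t(\hat Z^n_s-Z^n_s)dB_s\longrightarrow0\quad\text{in }L^2(\PP).
\end{equation}
Note that $\xi^n_T=y-\int_0^T\hat\eta^n_tdt+\int_0^T\hat Z^n_tdB_t-g(X_T)$. If $\HH$ is nonempty, then $\hat\eta^n\in\HH(\hat Z^n)$ everywhere, and (e) follows.

\medskip
{\bf Step 4.} Fix $\delta\in(0,T)$, put $t_0:=T-\delta$, and define
\[
(\tilde Z^n_t,\tilde\eta^n_t):=
\begin{cases}
(\hat Z^n_t,\ \hat\eta^n_t),&t\le t_0,\\
(Z^n_t,\ \eta^n_t+\delta^{-1}\xi^n_{t_0}),&t>t_0 .
\end{cases}
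\]
These processes are in $\LL^2$, and $y-\int_0^T\tilde\eta^n_tdt+\int_0^T\tilde Z^n_tdB_t=g(X_T)$. Hence $Y_0^{\tilde\eta^n}=y$ and $Z^{\tilde\eta^n}=\tilde Z^n$.

The set $\{\tilde\eta^n\notin\HH(\tilde Z^n)\}$ lies in $\{t>t_0\}\cup\{D^n>1\}$, so for large $n$ its measure is at most $2\delta$. By \eqref{apriori} and \eqref{xi}, for large $n$ we also have $\|\Lambda^{\tilde\eta^n}\|_2\le C$, with $C$ independent of $\delta$. By H\"older's inequality the norm in (b) is then at most $C\delta^{1/p-1/2}$. This proves (b).

If $\HH$ is nonempty, then $\dd(\tilde\eta^n,\HH(\tilde Z^n))$ vanishes on $[0,t_0]$ and is at most $2K(1+|Z^n|)+\delta^{-1}|\xi^n_{t_0}|$ on $(t_0,T]$. The equation for $Y^{\eta^n}$ on $[t_0,T]$ gives
\[
\E\int_{t_0}^T|Z^n_t|^2dt\le2\E\big|g(X_T)-\E_{t_0}[g(X_T)]\big|^2+2\delta\|\eta^n\|_2^2 .
\]
The right side tends to $0$ as $\delta\to0$, uniformly in $n$. Taking first $\delta\le\e$ small and then $n$ large, we obtain (d).
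\end{proof}

In the next proof a short initial piece of $B$ serves as a public randomization device, a familiar way of convexifying payoff sets in repeated games.

\begin{cor}\label{convex}
Under Assumption \ref{A}, $\V$ is convex. If $\HH$ is nonempty, so is $\V$.
\end{cor}

\begin{proof}[\bf Proof]
Fix $y^1,y^2\in\V$, $\lambda\in(0,1)$, $p\in(1,2)$ and $\e>0$. Take $\eta^1,\eta^2$ from Theorem \ref{main1}(b), so that $\|\gamma^{\eta^j}\|_p\le3K\e$. For $\delta>0$ choose $E\in\cF_\delta$ with $\PP(E)=\lambda$, and let $\eta:=\one_{(\delta,T]}(\one_E\eta^1+\one_{E^c}\eta^2)$.

On $(\delta,T]$ we have $\gamma^\eta=\one_E\gamma^{\eta^1}+\one_{E^c}\gamma^{\eta^2}$. Also $\|\gamma^\eta\|_2$ is bounded independently of $\delta$, by \eqref{gamma} and \eqref{iso}. So $\limsup_{\delta\to0}\|\gamma^\eta\|_p\le6K\e$, while
\[
Y_0^\eta=\E\big[\one_EY^{\eta^1}_\delta+\one_{E^c}Y^{\eta^2}_\delta\big]\to\lambda y^1+(1-\lambda)y^2\quad\text{as }\delta\to0 .
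\]
Proposition \ref{gauge}(i) shows that this limit is in $\V$.

If $\HH$ is nonempty, apply Proposition \ref{solve} to any measurable selector. Since $\gamma^\eta\le3K|Z^\eta-\zeta|$, Proposition \ref{gauge}(i) gives $\cE_\e\ne\emptyset$ for all $\e>0$. As $J$ is bounded, $\V\neq\emptyset$.
\end{proof}

\subsection{Proof of Proposition \ref{solve}}\label{sec-solve}

We may assume $\delta\le1$. Let $\varphi$ be a smooth probability density supported in the unit ball of $\R^{dN}$. Let $v$ be a $1$-periodic Borel map from $\R$ to this ball that sends Lebesgue measure on $[0,1]$ to $\varphi(w)dw$. With $\langle z\rangle:=(1+|z|^2)^{1/2}$, define
\[
G_t(z):=\int_0^1H_t\big(z+\delta\langle z\rangle v(u)\big)du
=\int_{\R^{dN}}H_t(w)\,\frac1{(\delta\langle z\rangle)^{dN}}\,\varphi\Big(\frac{w-z}{\delta\langle z\rangle}\Big)dw .
\]
On the support of the kernel, $|H_t(w)|\le2K(1+|z|)$. The $z$-gradient of the kernel has $L^1(dw)$ norm at most $C/(\delta\langle z\rangle)$. Thus $G$ is uniformly Lipschitz in $z$, and $|G_t(z)|\le2K(1+|z|)$.

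Let $(Y,Z)$ solve the BSDE with driver $G$ and terminal value $g(X_T)$. By \eqref{apriori}, $\|Z\|_2\le C$ independently of $\delta$. Apply Lemma \ref{chatter} to $\psi_t(u):=H_t(Z_t+\delta\langle Z_t\rangle v(u))$, for which $Z^{\bar\psi}=Z$. We obtain $n$ and $u$ such that
\[
\zeta_t:=Z_t+\delta\langle Z_t\rangle v(nt+u),\qquad\eta:=H(\zeta)
\]
satisfy $\|Z^\eta-\zeta\|_2\le\delta+\delta\|\langle Z\rangle\|_2\le C\delta$. Since $\delta$ is arbitrary, the proposition follows. \qed

\section{The case with $\HH$ uniformly continuous in $z$}\label{sec-osgood}

By a {\it modulus} we mean a continuous, concave, nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We say that a nonempty $\HH$ {\it has modulus $\rho$} if
\[
\dd\big(\HH(t,x,z),\HH(t,x,z')\big)\le\rho(|z-z'|)\qquad\text{for all }t,x,z,z' .
\]
Since $\rho(r)/r$ is nonincreasing, for $a>0$ and $\xi\in\LL^2$ we have
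\begin{equation}\label{rho}
\rho(r)\le\rho(a)\Big(1+\frac ra\Big),\qquad\text{and hence}\qquad
\|\rho(|\xi|)\|_2\le(1+\sqrt T)\rho(\|\xi\|_2).
\end{equation}
The dividing line for this section is the Osgood type condition
\begin{equation}\label{osgood}
\int_0^1\frac{r\,dr}{\rho(r)^2}=\infty .
\end{equation}

We need a stability estimate. It combines the usual energy inequality with Bihari's argument, as Mao \cite{Mao} did for the $y$ variable. The related scale $\sqrt{\log}$ for local Lipschitz constants appears in Bahlali \cite{BahK}.

\begin{lem}\label{stab}
Let $\rho$ be a modulus satisfying \eqref{osgood}. There is a function $\Psi:(0,\infty)\to(0,\infty)$, depending only on $\rho$ and $T$ and with $\Psi(0+)=0$, such that for all $\eta,\eta',e\in\LL^2$,
\[
|\eta-\eta'|\le e+\rho(|Z^\eta-Z^{\eta'}|)\ \text{ and }\ \|e\|_2\le\e
\qquad\text{imply}\qquad\|\eta-\eta'\|_2\le\Psi(\e).
\]
\end{lem}

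\begin{proof}[\bf Proof]
Let $\Delta Y,\Delta Z,\Delta\eta$ denote the differences. Define the absolutely continuous function $a\ge\e$ by
\[
a(t)^2:=\e^2+\E\Big[|\Delta Y_t|^2+\frac12\int_t^T|\Delta Z_s|^2ds+\int_0^te_s^2ds\Big].
\]
Using \eqref{rho} with $a=a(t)$, we get
\[
2|\Delta Y||\Delta\eta|\le|\Delta Y|^2+e^2+2\rho(a)|\Delta Y|+\frac{2\rho(a)^2}{a^2}|\Delta Y|^2+\frac12|\Delta Z|^2 .
\]
By It\^o's formula, for a.e. $t$,
\[
-(a^2)'=\E\Big[2\Delta Y\cdot\Delta\eta-\frac12|\Delta Z|^2-e^2\Big]
\le a^2+2a\rho(a)+2\rho(a)^2\le2a^2+3\rho(a)^2 .
\]
Since $a(T)\le2\e$, it follows that $a(0)\le\Psi_0(\e)$, where
\[
\int_{2\e}^{\Psi_0(\e)}\frac{2r\,dr}{2r^2+3\rho(r)^2}=T .
\]
We have $\rho(r)\le\rho(1)r$ for $r\ge1$, and the reverse inequality for $r\le1$. So this integral diverges at infinity and, by \eqref{osgood}, at zero. Hence $\Psi_0$ is finite and $\Psi_0(0+)=0$. As $\|\Delta Z\|_2\le2a(0)$, by \eqref{rho} we may take $\Psi(\e):=\e+(1+\sqrt T)\rho(2\Psi_0(\e))$.
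\end{proof}

Our second main theorem follows.

\begin{thm}\label{main2}
Let Assumption \ref{A} hold, and let $\HH$ be nonempty with a modulus $\rho$ satisfying \eqref{osgood}. If $\eta\in\LL^2$ and $\|\dd(\eta,\HH(Z^\eta))\|_2<\e$, then there is $\eta^*\in\Xi_0$ with $\|\eta^*-\eta\|_2\le2\Psi(\e)$. Consequently,
\begin{equation}\label{dense}
\V=\cl\{Y_0^\eta:\eta\in\Xi_0\}.
\end{equation}
If in addition $A$ is compact, then $\V=\cl(\V_0)$.
\end{thm}

\begin{proof}[\bf Proof]
Write $D(\eta):=\|\dd(\eta,\HH(Z^\eta))\|_2$. We claim that if $D(\eta)<\e$, then for {\it every} $\e'>0$ there is $\eta'\in\LL^2$ with
\begin{equation}\label{onestep}
D(\eta')<\e',\qquad\|\eta'-\eta\|_2\le\Psi(\e).
\end{equation}
Let $H_t(z)$ be a point of $\HH_t(z)$ nearest to $\eta_t$. This selector may be discontinuous in $z$, but Proposition \ref{solve} applies. It gives $\zeta$ and $\eta':=H(\zeta)$ with $\|Z^{\eta'}-\zeta\|_2\le\delta$. Then
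\[
|\eta'-\eta|=\dd(\eta,\HH(\zeta))\le e+\rho(|Z^\eta-Z^{\eta'}|),\qquad
e:=\dd(\eta,\HH(Z^\eta))+\rho(|Z^{\eta'}-\zeta|).
\]
By \eqref{rho}, $\|e\|_2\le D(\eta)+(1+\sqrt T)\rho(\delta)$ and $D(\eta')\le(1+\sqrt T)\rho(\delta)$. For small $\delta$, Lemma \ref{stab} gives \eqref{onestep}.

Now put $\e_0:=\e$ and choose $\e_n\downarrow0$ so fast that $\sum_{n\ge1}\Psi(\e_n)\le\Psi(\e)$. Starting from $\eta^0:=\eta$, \eqref{onestep} produces $\eta^n$ with $D(\eta^n)<\e_n$ and $\|\eta^{n+1}-\eta^n\|_2\le\Psi(\e_n)$. The limit $\eta^*$ satisfies $\|\eta^*-\eta\|_2\le2\Psi(\e)$. By \eqref{iso} and \eqref{rho}, $D$ is continuous on $\LL^2$. Hence $D(\eta^*)=0$, that is, $\eta^*\in\Xi_0$.

Together with Theorem \ref{main1}(d) and \eqref{iso}, this proves $\subset$ in \eqref{dense}. The other inclusion follows from Theorem \ref{main1}(c), and the last assertion from Proposition \ref{gauge}(iii).
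\end{proof}

\subsection{The non-Osgood case}

To show that \eqref{osgood} is sharp, we need games with a prescribed Hamiltonian. Let $\Pi$ be the projection of $\R^N$ onto $[-1,1]^N$.

\begin{prop}\label{realize}
Let $d=1$ and $N\ge3$. Let $F$ be a bounded set valued map from $[0,T]\times\R\times[-1,1]^N$ to $\R^N$ with nonempty closed graph. There are compact boxes $A_i$ and bounded Lipschitz functions $b,f$ such that $\HH(t,x,z)=F(t,x,\Pi z)$ for all $(t,x,z)$.
\end{prop}

The proof is in the Appendix. It adapts the unanimous announcements used in Nash implementation, see Maskin \cite{Maskin}. Realization results for the payoff sets of finite games can be found in Lehrer-Solan-Viossat \cite{LSV}.

\begin{thm}\label{main3}
Let $T>0$ and let $\rho$ be a modulus that violates \eqref{osgood}. There is a game with $d=1$, $N=5$, compact boxes $A_i$, bounded Lipschitz $b,f$, and $g=0$, such that:

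\noindent{\rm(i)} $\HH$ is continuous in $(t,x,z)$, has modulus $\rho$, and each of its values has one or two points;

\noindent{\rm(ii)} $\V_0=\{Y_0^\eta:\eta\in\Xi_0\}$ is nonempty and contained in $\R^3\times\{(0,0)\}$, while $\V$ is not contained in this subspace.

\noindent In particular, \eqref{dense} fails and $\V\ne\cl(\V_0)$.
\end{thm}

We write the five components of $Y$ as $(W,U,V,P)\in\R^3\times\C$. In the convexified problem the first three can vanish, and then $P$ can spiral from a nonzero value into $0$ at a time $\tau<T$. For a true selector, $W$ has to chatter. This makes $U$ positive, and through $V$ it forces some martingale activity just before $\tau$. The last component is designed so that this activity, however small, rules out the spiral.

\begin{proof}[\bf Proof]
We use the superscripts $W,U,V,P$ for the components of $z$, $Z$ and $\eta$, and put $\hat z:=(z^W,z^U,z^V)$. The positive constants $c,C$ may change from line to line.

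\medskip
{\bf Step 1.} We first choose a clock. Let $\lambda(r):=\rho(r)/r$ and
\[
\bar k(s):=\min\Big\{\frac16\lambda(e^{-s/4}),\ s^{1/2}(\log s)^{3/4}\Big\},\qquad s\ge2 .
\]
This function is continuous and nondecreasing. The substitution $r=e^{-s/4}$ and the failure of \eqref{osgood} give $\int_2^\infty\bar k^{-2}ds<\infty$. So we can fix $s_0\ge2$ with
\[
\tau:=\int_{s_0}^\infty\frac{ds}{\bar k(s)^2}<T,\qquad 1\le\bar k(s)\le e^{s/4}\ \text{ for }s\ge s_0 .
\]
For $t\in[0,\tau)$ define $s_t$ by $t=\int_{s_0}^{s_t}\bar k^{-2}ds$, and let $k_t:=\bar k(s_t)$ and $R_t:=k_te^{-s_t/2}$. Then $ds_t=k_t^2dt$, and as $t\uparrow\tau$ we have $s_t\to\infty$ and $k_tR_t\to0$. Moreover,
\begin{equation}\label{clock}
R_t\le e^{-s_t/4}\le1,\qquad 6k_t\le\lambda(R_t),\qquad
\tau-t\ge\int_{s_t}^\infty\frac{ds}{s(\log s)^{3/2}}=\frac2{\sqrt{\log s_t}} .
\end{equation}

\medskip
{\bf Step 2.} We define the game and prove (i). Let
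\[
\kappa:=\min\Big\{1,\frac{\rho(5)}{30},\frac{e^{-T/2}}{2T}\Big\},\qquad m(t,x):=\kappa e^{(t-T)/2}\sin x ,
\]
so that $\partial_tm+\frac12\partial_{xx}m=0$ and $|m|,|\partial_xm|\le\kappa$. Put $\sigma(\hat z):=|\hat z|\wedge1$. For $w\in\C$ put $\phi(w):=(|w|^2\wedge1)w/|w|$, with $\phi(0):=0$; this map is $2$-Lipschitz. For $z\in[-1,1]^5$ let $F(t,x,z):=F^1(t,x,\hat z)\times\{F^2(t,z)\}$, where
\begin{align*}
F^1(t,x,\hat z)&:=\Big\{\big(\pm\sin x,\ \ \kappa|z^W|,\ \ \kappa|z^W|m(t,x)-z^U\partial_xm(t,x)\big)\Big\},\\
F^2(t,z)&:=-\ii\,k_tR_t\,\big(1-\sigma(\hat z)\big)\,\phi\big(z^P/R_t\big)\quad\text{for }t<\tau,
\end{align*}
and $F^2(t,z):=0$ for $t\ge\tau$. Since $k_tR_t\to0$, the map $F$ is bounded and continuous. We take the game given by Proposition \ref{realize}, with $g=0$.

Let $z,z'\in[-1,1]^5$ and $r:=|z-z'|<5$. The Hausdorff distance between the two values of $F^1$ is at most $3\kappa r\le\frac12\lambda(5)r\le\frac12\rho(r)$. By \eqref{clock},
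\[
|F^2(t,z)-F^2(t,z')|\le3k_t(R_t\wedge r)\le\tfrac12\lambda(R_t)(R_t\wedge r)\le\tfrac12\rho(r).
\]
As $\Pi$ is $1$-Lipschitz, (i) follows.

\medskip
{\bf Step 3.} We exhibit points of $\V$ and of $\V_0$. Let
\[
P^*_t:=\exp\Big(-\frac{s_t}2+\ii\int_0^tk_rdB_r\Big)\quad\text{for }t<\tau,\qquad P^*_t:=0\quad\text{for }t\ge\tau .
\]
This process is continuous, and $dP^*_t=-k_t^2P^*_tdt+\ii k_tP^*_tdB_t$ on $[0,\tau)$, with bounded drift and integrand. For $\eta:=(0,0,0,k^2P^*)\one_{[0,\tau)}$ we thus have
\[
Y^\eta=(0,0,0,P^*),\qquad Z^\eta=(0,0,0,\ii kP^*)\one_{[0,\tau)} .
\]
Since $|k_tP^*_t|=R_t\le1$, we get $\Pi Z^\eta=Z^\eta$ and $F^2(t,Z^\eta_t)=\eta^P_t$. Also $0\in\co F^1(t,x,0)$. Hence $\eta\in\co\HH(Z^\eta)$, and Theorem \ref{main1}(c) gives
\[
(0,0,0,e^{-s_0/2},0)\in\V .
\]

By Proposition \ref{realize}, $F^1(t,x,\Pi\hat z)$ is the Hamiltonian of a three player game. It is Lipschitz in $\hat z$, so by Theorem \ref{main2} it has a true selector for $g=0$. Appending $\eta^P=0$ gives an element of $\Xi_0$. By Proposition \ref{gauge}(iii), $\V_0=\{Y_0^\eta:\eta\in\Xi_0\}\neq\emptyset$.

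For the rest of the proof fix any $\eta\in\Xi_0$, and write $Y^\eta=(W,U,V,P)$, $Z=Z^\eta$ and $\sigma_t:=\sigma(\hat Z_t)$. It remains to show that $P_0=0$. Since $\eta$ is bounded, $Y^\eta$ is bounded and $\E_t\int_t^T|Z_r|^2dr\le C$.

\medskip
{\bf Step 4.} We claim that, with $c_0:=\frac14\kappa e^{-T/2}$,
\begin{equation}\label{cone}
U_\tau>0\ \text{ a.s.},\qquad\text{and}\qquad \pm V_\tau\ge c_0U_\tau\ \text{ on }\{\pm\sin X_\tau\ge\tfrac12\}.
\end{equation}
Since $\eta^U=\kappa(|Z^W|\wedge1)$, we have $0\le U\le\kappa T$. On the event $E:=\{U_\tau=0\}\in\cF_\tau$, the process $Z^W$ vanishes a.e. on $[\tau,T]$. So, for $t\in[\tau,T]$,
\[
|W_t|=\Big|\int_t^T\eta^W_rdr\Big|\le\int_t^T|\sin X_r|dr\qquad\text{a.s. on }E .
\]
Wiener measure has full support, so given $\cF_t$ the right side is below any fixed positive number with positive probability. As $W_t\one_E$ is $\cF_t$-measurable, $W_t=0$ on $E$. Hence $\eta^W=0$ a.e. on $[\tau,T]\times E$. But $|\eta^W|=|\sin X|>0$ a.e., so $\PP(E)=0$.

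By It\^o's formula, $V_t-m(t,X_t)U_t$ has drift $\partial_xm(t,X_t)\big[(\Pi Z_t)^U-Z^U_t\big]$, and it vanishes at $T$. Using $(|z|-1)^+\le z^2/4$, and then It\^o's formula for $U^2$, we obtain
\[
|V_t-m(t,X_t)U_t|\le\frac\kappa4\E_t\int_t^T|Z^U_r|^2dr\le\frac\kappa2\E_t\int_t^TU_r\eta^U_rdr
\le\frac{\kappa^2T}2U_t\le c_0U_t .
\]
Since $\pm m(\tau,x)\ge2c_0$ when $\pm\sin x\ge\frac12$, this proves \eqref{cone}.

\medskip
{\bf Step 5.} We next show that
\begin{equation}\label{activity}
\E_t\int_t^\tau\sigma_rdr\ge c\,U_t^2\,s_t^{-1/2},\qquad0\le t<\tau .
\end{equation}
Let $L^\pm:=c_0U\mp V$ and $Q^\pm_t:=\E_t[(\pm\sin X_\tau-\frac12)^+]$. By \eqref{cone}, $L^\pm_\tau Q^\pm_\tau\le0$. The drift and the Brownian integrand of $L^\pm$ are bounded by $C|\hat Z|$. The martingale $Q^\pm$ and its integrand are bounded by $1$. It\^o's formula for the product therefore gives
\begin{equation}\label{product}
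L^\pm_tQ^\pm_t\le C\,\E_t\int_t^\tau|\hat Z_r|dr .
\end{equation}
For either sign, $[X_t-4,X_t+4]$ contains an interval of length $1$ on which $\pm\sin x\ge\frac34$. Bounding the Gaussian density on it from below, we get $Q^\pm_t\ge ce^{-8/(\tau-t)}$. Also $\max(L^+_t,L^-_t)\ge c_0U_t$.

Finally, $|\hat Z|\le\sqrt\sigma(1+|\hat Z|)$. So \eqref{product} and the Cauchy-Schwarz inequality yield
\[
c\,U_t^2e^{-16/(\tau-t)}\le\Big(\E_t\int_t^\tau|\hat Z_r|dr\Big)^2\le C\,\E_t\int_t^\tau\sigma_rdr .
\]
By \eqref{clock}, $e^{-16/(\tau-t)}\ge e^{-8\sqrt{\log s_t}}\ge e^{-32}s_t^{-1/2}$. This proves \eqref{activity}.

\medskip
{\bf Step 6.} We conclude that $P_0=0$. For $t<\tau$ put
\[
u_t:=e^{s_t/2}|P_t|,\qquad v_t:=|Z^P_t/R_t|^2\wedge1 .
\]
As $R_t\le1$, replacing $Z$ by $\Pi Z$ changes neither $v$ nor $\sigma$. Thus $|\eta^P_t|=k_t^2e^{-s_t/2}(1-\sigma_t)v_t$. Since $P_t=\E_t\int_t^\tau\eta^P_rdr$, we get $u\le2$. By It\^o's formula, the drift of $u_t^2=e^{s_t}|P_t|^2$ is at least
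\[
k_t^2\big[u_t^2-2u_t(1-\sigma_t)v_t+v_t\big]\ge k_t^2\chi_t,\qquad
\chi_t:=\min\big\{u_t^2,\ (1-u_t)^2+2u_t\sigma_t\big\}.
\]
The inequality holds because the bracket is affine in $v_t\in[0,1]$. So $u^2$ is a bounded submartingale on $[0,\tau)$. Hence $u$ has an a.s. limit $u_\tau$, and
\begin{equation}\label{submart}
\E_t\int_t^\tau k_r^2\chi_rdr\le\E_t[u_\tau^2]-u_t^2 .
\end{equation}
In particular $\int_0^\tau k_t^2\chi_tdt<\infty$ a.s. Since $\int_0^\tau k_t^2dt=\infty$, this forces $u_\tau\in\{0,1\}$. The submartingale property then gives $u\le1$.

It follows that $\chi\ge u^2\sigma$. As $k\ge1$, we have $\sigma\le k^2\chi+1-u^2$. By \eqref{submart} and the submartingale property,
\[
\E_t\int_t^\tau\sigma_rdr\le(1+T)(1-u_t^2)\le2(1+T)(1-u_t).
\]
Comparing with \eqref{activity} and using the continuity of paths, we find that a.s. $1-u_t\ge cU_t^2s_t^{-1/2}$ for all $t<\tau$. Since $U_t\to U_\tau>0$,
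\[
\int_0^\tau k_t^2(1-u_t)^2dt\ge c\int_0^\tau U_t^4\,\frac{ds_t}{s_t}=\infty\qquad\text{a.s.}
\]
On $\{u_\tau=1\}$ we have $\chi_t\ge(1-u_t)^2$ for $t$ near $\tau$, so $\int_0^\tau k_t^2\chi_tdt=\infty$ there. This event is therefore null. Thus $u_\tau=0$ a.s. and $u_0^2\le\E[u_\tau^2]=0$, that is, $P_0=0$.
\end{proof}

\begin{rem}
Theorems \ref{main2} and \ref{main3} determine exactly which uniform concave moduli in $z$ guarantee \eqref{dense} for all games. They do not say that \eqref{osgood} is necessary for an individual game, and they do not treat conditions that hold only locally in $z$. We do not know the smallest number of players for which Theorem \ref{main3} holds.
\end{rem}

\subsection{The Lipschitz case}

Let $\cH_L$ be the set of progressively measurable random fields $H$ that are $L$-Lipschitz in $z$ and satisfy $H_t(z)\in\HH_t(z)$ for all $z$. Define $\cH_L^{\rm co}$ in the same way with $\co\HH$. Let $(Y^H,Z^H)$ solve the BSDE with driver $H$ and terminal value $g(X_T)$. It is asked in \cite[\S4.3]{QZ} whether Lipschitz continuity of $\HH$ in $z$ implies
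\begin{equation}\label{lipsel}
\V=\cl\{Y_0^H:H\in\cH_L\}\qquad\text{for some }L .
\end{equation}
We show that this is true after convexification and false otherwise.

We use the Lipschitz parametrization of convex sets in \cite[\S9.4]{AF}. It assigns to each $y\in\R^N$ and each nonempty compact convex $D\subset\R^N$ a point $\pi(y,D)\in D$, such that $\pi(y,D)=y$ when $y\in D$, and
\[
|\pi(y,D)-\pi(y',D')|\le c_N\big(|y-y'|+\dd(D,D')\big),
\]
where $c_N$ depends only on $N$.

\begin{thm}\label{lip}
Let Assumption \ref{A} hold, and let $\HH$ be nonempty and $L$-Lipschitz in $z$, with $L>0$. Then
\[
\V=\cl\{Y_0^H:H\in\cH^{\rm co}_{c_NL}\}.
\]
In particular, \eqref{lipsel} holds if in addition $\HH$ has convex values.
\end{thm}

\begin{proof}[\bf Proof]
The inclusion $\supset$ is Theorem \ref{main1}(c) with $\eta=H(Z^H)$. Conversely, given $\eta\in\Xi_0$, put $H_t(z):=\pi(\eta_t,\co\HH_t(z))$. Taking convex hulls does not increase the Hausdorff distance, so $H\in\cH^{\rm co}_{c_NL}$. Since $H(Z^\eta)=\eta$, we have $Y^H=Y^\eta$. Now apply Theorem \ref{main2} with $\rho(r)=Lr$.
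\end{proof}

In the last two examples $d=1$, $N=3$, $g=0$, and the game is obtained from $F$ by Proposition \ref{realize}.

\begin{eg}
Let $F(z):=\{(v,0)\in\C\times\R:v^2=|w|w\}$, where $w:=z^1+\ii z^2$. Then $\HH$ is $1$-Lipschitz in $z$, but \eqref{lipsel} fails.
\end{eg}

\begin{proof}[\bf Proof]
Write $w=re^{\ii\vartheta}$ and $w'=r'e^{\ii\vartheta'}$ with $|\vartheta-\vartheta'|\le\pi$. Then $|re^{\ii\vartheta/2}-r'e^{\ii\vartheta'/2}|\le|w-w'|$, which gives the Lipschitz property. There is no continuous square root on the unit circle, so $\cH_L=\emptyset$ for all $L$. On the other hand $0\in\Xi_0$, so $0\in\V$.
\end{proof}

Finally, \cite[Remark 4.9(iii)]{QZ} asks whether the closure in \eqref{lipsel} is unchanged when one keeps only the state dependent selectors $H_t(z)=H(t,X_t,z)$. The answer is no. For a related phenomenon in discrete time, see \cite[Example 2.13]{FRZ}.

\begin{eg}
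Let $F(z):=\{(a,(|z^1|-\frac12)^+,0):|a|\le\kappa\}$, where $\kappa:=1/(4\sqrt T)$. Then $Y_0^{H,2}=0$ for every $L$ and every state dependent $H\in\cH_L$, whereas $Y_0^{H,2}>0$ for some $H\in\cH_1$.
\end{eg}

\begin{proof}[\bf Proof]
Let $p_t$ be the heat kernel. For a bounded driver $\varphi(t,X_t)$ and zero terminal value, the integrand of the BSDE is
\[
Z_t=\int_t^T\big(\partial_xp_{s-t}*\varphi(s,\cdot)\big)(X_t)\,ds,\qquad\text{and}\qquad\|\partial_xp_t\|_{L^1}\le t^{-1/2}.
\]
If $H$ is state dependent, it follows by induction that the Picard iterates for $Z^H$, started from $0$, are functions of $(t,X_t)$ whose first component is bounded by $2\kappa\sqrt T=\frac12$. Hence $|Z^{H,1}|\le\frac12$ and $Y_0^{H,2}=0$.

Now take the selector $H\in\cH_1$ with first component $\kappa\sgn(X_{T/2})\one_{\{t>T/2\}}$. Then $Z^{H,1}_t=\kappa T\,p_{T/2-t}(X_t)$ for $t<T/2$. This exceeds $\frac12$ on a set of positive $\mu$-measure, so $Y_0^{H,2}>0$.
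\end{proof}

\section{Appendix}\label{sec-app}

\begin{proof}[\bf Proof of Proposition \ref{gauge}]
For any control $\alpha$ and any $\eta\in\LL^2$, Girsanov's theorem gives
\begin{equation}\label{girsanov}
J(\alpha)-Y_0^\eta=\E\Big[M^\alpha_T\int_0^T\big(h_t(Z^\eta_t,\alpha_t)-\eta_t\big)dt\Big].
\end{equation}
Here the stochastic integral has mean zero under the new measure, because $M^\alpha_T(\int_0^T|Z^\eta_t|^2dt)^{1/2}$ is integrable.

(i) Choose $\delta>0$ with $\|\gamma^\eta+\delta\|_p\le\e$. Let $\alpha_t$ be the first point $a$ of a fixed dense sequence in $A$ such that
\[
|\eta_t-h_t(Z^\eta_t,a)|+\max_i\ell_i(t,X_t,Z^\eta_t,a)\le\gamma^\eta_t+\delta .
\]
By \eqref{girsanov} and H\"older's inequality, $|J(\alpha)-Y_0^\eta|\le C_p\e$. For a deviation $\tilde\alpha=(\alpha^{-i},\tilde\alpha^i)$, the $i$-th component of $h(Z^\eta,\tilde\alpha)-\eta$ is at most $\gamma^\eta+\delta$. So $J_i(\tilde\alpha)\le Y_0^{\eta,i}+C_p\e\le J_i(\alpha)+2C_p\e$. Enlarging $C_p$ gives (i).

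(ii) Solving a linear BSDE, we find $\eta\in\LL^2$ with $\eta=h(Z^\eta,\alpha)$. Then $Y_0^\eta=J(\alpha)$ and $|\eta|\le K(1+|Z^\eta|)$. Put $I_i:=\int_0^T\ell_i(t,X_t,Z^\eta_t,\alpha_t)dt$. Choose $\tilde\alpha^i$ that attains the supremum in $\ell_i$ up to $\delta$, and let $\tilde\alpha:=(\alpha^{-i},\tilde\alpha^i)$. By \eqref{girsanov}, $\E[M^{\tilde\alpha}_TI_i]\le\e+\delta T$. Therefore
\[
\E[I_i^{1/2}]\le\E[1/M_T^{\tilde\alpha}]^{1/2}\,\E[M_T^{\tilde\alpha}I_i]^{1/2}\le C(\e+\delta T)^{1/2}.
\]
Let $\delta\to0$ and use $\int_0^T\gamma^\eta_tdt\le\sum_iI_i$.

(iii) Part (ii) with $\e=0$ gives $\subset$. When $A$ is compact, the infimum defining $\gamma$ has a measurable minimizer. For $\eta\in\Xi_0$ the argument of (i) then works with $\delta=\e=0$, which gives $\supset$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{chatter}]
Let $\hat\psi_t(j)$ be the Fourier coefficients of $\psi_t(\cdot)$. By Parseval's identity in $u$,
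\[
\int_0^1\E\Big|\int_0^T\big[\psi_t(nt+u)-\bar\psi_t\big]dt\Big|^2du
=\sum_{j\ne0}\E\Big|\int_0^T\hat\psi_t(j)e^{2\pi\ii jnt}dt\Big|^2 .
\]
For each $j\ne0$, the last integral tends to $0$ a.s. as $n\to\infty$, by the Riemann-Lebesgue lemma. Its squared modulus is at most $T\int_0^T|\hat\psi_t(j)|^2dt$, and the expectations of these bounds are summable in $j$. So the sum tends to $0$ by dominated convergence. By Fubini's theorem, the process $\psi_t(nt+u)$ is in $\LL^2$ for a.e. $u$. The lemma now follows from \eqref{iso}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{realize}]
Let $G$ be the graph of $F$, and let the values of $F$ lie in $[-Q,Q]^N$. Player $i$ chooses
\[
a_i=(p^i,q^i,s_i)\in A_i:=[-1,1]^N\times[-Q,Q]^N\times[-1,1].
\]
We think of $p^i$ as an announcement of $\Pi z$, and of $q^i$ as a proposed payoff vector. With player indices taken modulo $N$, and $\med$ denoting the median, put
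\begin{gather*}
\bar p_j:=\med(p^j_j,p^{j+1}_j,p^{j+2}_j),\qquad
\bar q_j:=\med(q^j_j,q^{j+1}_j,q^{j+2}_j),\qquad\beta_j:=p^j_j-\bar p_j,\\
S:=\sum_{i=1}^N\big(|p^i-\bar p|+|q^i-\bar q|\big)+1\wedge\dd\big((t,x,\bar p,\bar q),G\big),\\
c_1:=|s_1-s_2|,\qquad c_2:=(1-|s_1-s_2|)^+,\qquad c_i:=0\ \text{ for }i\ge3 .
\end{gather*}
Define the bounded Lipschitz functions
\[
b:=\sum_{j=1}^N\beta_j,\qquad f_i:=\bar q_i-\beta_i\bar p_i-Sc_i .
\]
Since $A$ is compact, $\HH(\theta)$ is the set of payoffs of true equilibria of $h(\theta,\cdot)$.

Each player $i$ can make $c_i=0$ by changing $s_i$ alone, while $c_1+c_2\ge1$ always. So no profile with $S>0$ is an equilibrium.

If $S=0$, all players announce $(\bar p,\bar q)$, we have $\bar q\in F(t,x,\bar p)$, and $h=\bar q$. Since $N\ge3$, a deviation of player $i$ changes neither $(\bar p,\bar q)$ nor $\beta_j=0$ for $j\ne i$. As this player can also make $c_i=0$, the largest possible gain is
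\[
\max_{|p|\le1}\,(p-\bar p_i)(z^i-\bar p_i).
\]
This gain vanishes exactly when $\bar p_i$ is the projection of $z^i$ onto $[-1,1]$. Thus the equilibria are the unanimous profiles with $\bar p=\Pi z$ and $\bar q\in F(t,x,\Pi z)$, and their payoffs form the set $F(t,x,\Pi z)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} J.-P. Aubin and A. Cellina, {\it Differential Inclusions}, Springer, Berlin, 1984.

\bibitem{AF} J.-P. Aubin and H. Frankowska, {\it Set-Valued Analysis}, Birkh\"auser, Boston, 1990.

\bibitem{BahK} K. Bahlali, {\it Backward stochastic differential equations with locally Lipschitz coefficient}, C. R. Acad. Sci. Paris S\'er. I Math., 333 (2001), pp. 481--486.

\bibitem{BahS} S. Bahlali, {\it The strict and relaxed stochastic maximum principle for optimal control problem of backward systems}, arXiv:0801.4668.

\bibitem{BCR} R. Buckdahn, P. Cardaliaguet, and C. Rainer, {\it Nash equilibrium payoffs for nonzero-sum stochastic differential games}, SIAM J. Control Optim., 43 (2004), pp. 624--642.

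\bibitem{EHR} E. H. Essaky, M. Hassani, and C. E. Rhazlane, {\it Backward stochastic evolution inclusions in UMD Banach spaces}, arXiv:2204.13389.

\bibitem{FRZ} Z. Feinstein, B. Rudloff, and J. Zhang, {\it Dynamic set values for nonzero sum games with multiple equilibriums}, Math. Oper. Res., 47 (2022), pp. 616--642. Numbering as in arXiv:2002.00449.

\bibitem{Fil} A. F. Filippov, {\it Classical solutions of differential equations with multi-valued right-hand side}, SIAM J. Control, 5 (1967), pp. 609--621.

\bibitem{HLP} S. Hamad\`ene, J.-P. Lepeltier, and S. Peng, {\it BSDEs with continuous coefficients and stochastic differential games}, in Backward Stochastic Differential Equations, Pitman Res. Notes Math. Ser. 364, Longman, 1997, pp. 115--128.

\bibitem{HM} S. Hamad\`ene and R. Mu, {\it Discontinuous Nash equilibrium points for nonzero-sum stochastic differential games}, Stochastic Process. Appl., 130 (2020), pp. 6901--6926.

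\bibitem{HSW} S. Hamad\`ene, H. Shi, and Z. Wu, {\it Multidimensional infinite-horizon Markovian backward stochastic differential equations with continuous coefficients and nonzero-sum differential games}, arXiv:2610.37141.

\bibitem{JZ} J. Jackson and G. \v Zitkovi\'c, {\it Existence and uniqueness for non-Markovian triangular quadratic BSDEs}, arXiv:2101.12302.

\bibitem{LSV} E. Lehrer, E. Solan, and Y. Viossat, {\it Equilibrium payoffs in finite games}, arXiv:0902.2770.

\bibitem{Mao} X. Mao, {\it Adapted solutions of backward stochastic differential equations with non-Lipschitz coefficients}, Stochastic Process. Appl., 58 (1995), pp. 281--292.

\bibitem{Maskin} E. Maskin, {\it Nash equilibrium and welfare optimality}, Rev. Econom. Stud., 66 (1999), pp. 23--38.

\bibitem{Pap} N. S. Papageorgiou, {\it A relaxation theorem for differential inclusions in Banach spaces}, T\^ohoku Math. J., 39 (1987), pp. 505--517.

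\bibitem{Pian} G. Pianigiani, {\it On the fundamental theory of multivalued differential equations}, J. Differential Equations, 25 (1977), pp. 30--38.

\bibitem{Plis} A. Pli\'s, {\it Trajectories and quasitrajectories of an orientor field}, Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys., 11 (1963), pp. 369--370.

\bibitem{QZ} B. Qiao and J. Zhang, {\it Set values of dynamic nonzero sum games and set valued Hamiltonians}, arXiv:2408.09047, 2024.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, {\it Variational Analysis}, Springer, Berlin, 1998.

\bibitem{Zhang} J. Zhang, {\it Backward Stochastic Differential Equations: From Linear to Fully Nonlinear Theory}, Springer, New York, 2017.

\end{thebibliography}

\end{document}
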